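# Convolutions of Random Signed Measures with Weak Moments: Necessary and Sufficient Conditions on the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be $\mathbb T^d$ or $\mathbb R^d$, $s\ge0$ and $2<q<\infty$. We consider random finite signed measures $\mu_n=\nu_n+\beta_n$ on $G$ that converge in some Sobolev space of negative order. The part $\beta_n$ is bounded in probability in $W_2^{-s}(G)$. Each integral $\int f\,d\nu_n$, $f\in\mathsf C_0(G)$, has bounded $q$th moments outside small events that do not depend on $f$. We determine the kernels $K$ for which $\mu_n*K$ converges, in law or in probability, for all such sequences, both in $\mathsf C_0(G)$ and in $L^p(G)$, $2\le p<q$. The conditions remain sufficient for almost sure convergence under a maximal form of the hypothesis, and there is an analogue in $L^1(\mathbb R^d)$ under weighted moments. The case $s>d/2$ contains a theorem of Nickl (2009), and smaller $s$ admit much rougher kernels. We also prove that empirical processes with summable strong mixing coefficients satisfy the moment hypothesis for every $q$.

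**Keywords** Random signed measure · Convolution · Weak moments · Strong mixing

**Mathematics Subject Classification** 60F17 · 60B12 · 60G57 · 43A15

## 1 Introduction

The density of a sum of independent random variables is a convolution. It can often be estimated at rate $n^{-1/2}$ in norms in which its factors cannot, see [8, 18]. Nickl [13] traced this effect to a statement about arbitrary random signed measures on $G\in\{\mathbb T^d,\mathbb R^d\}$. His Theorem 1 assumes that $\mu_n$ converges in $W_2^{-s}(G)$ for some $s>d/2$. It concludes that $\mu_n*K$ converges in $\mathsf C_0(G)$ if $K\in W_2^s(G)$, and in $L^2(G)$ if $K\in W_1^s(G)$. Since $\mu_n$ need not be a sum, the theorem applies to nonlinear estimators. Söhl [21] used this approach for the Grenander estimator.

The kernel must thus have more than $d/2$ derivatives. For the empirical process of independent observations, the central limit theorem in $L^2$ needs only $K\in L^2$, and Sect. 4.2 of [13] regards the difference as an apparent cost of generality. Two obvious ways of avoiding this cost fail. One cannot simply take $s\le d/2$: the Gaussian limit of the empirical process of a sample with a density has a Fourier transform whose variance tends to one, so it does not belong to $W_2^{-s}$. Nor can one gain much from a better convolution inequality. Under the hypothesis of [13] alone, $K\in W_2^s$ is necessary in $\mathsf C_0$, and Fourier decay of order $|k|^{-s}$ is necessary in $L^2$.

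We therefore impose the Sobolev bound, now with any $s\ge0$, on only a part $\beta_n$ of $\mu_n$, typically a bias. For the other part $\nu_n$ we assume moments of some order $q>2$ for one test function at a time, outside small events. No independence or linear structure is required. Convergence of $\mu_n$ is needed only in $W_2^{-r}$, with $r$ as large as one likes. Theorem 1 in Sect. 3 gives the exact classes of kernels for these sequences:

- In $\mathsf C_0(G)$ the class is $W_2^s\cap\mathsf A_{q,1}$, where $\mathsf A_{q,1}$ is a space of sums of convolution products. That space contains the compactly supported Hölder functions of every order above $d/q$, and this exponent cannot be lowered.
- In $L^p(G)$, $2\le p<q$, the class consists of the $K\in L^p$ that satisfy a multiplier condition of order $s$. For $s=0$ it contains all of $L^1\cap L^p$.

For $s>d/2$ our hypothesis is weaker than Nickl's and our classes contain his. Theorem 2 extends his result for $L^1(\mathbb R^d)$ in the same way, under weighted second moments. Necessity always refers to the whole class of sequences, not to an individual one. We do not determine the kernels for $q\le p<\infty$.

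The exceptional events matter for dependent data. The usual bound for the $q$th moment of a bounded strongly mixing sum requires $\sum_j j^{q/2-1}\alpha_j<\infty$ [17, 23]. In Sect. 2 we show that $\sum_j\alpha_j<\infty$ suffices for every $q$, once a single event of small probability, the same for all test functions, is removed. Sect. 4 gives statistical consequences.

Passing from scalar to norm estimates is the subject of Schwartz's theory of radonifying maps [20] and of the factorization theorems of Nikishin [14], Maurey [11] and Pisier [15]. We use Pisier's theorem and Nikishin's exhaustion argument. Square-sum estimates of a related kind for stochastic measures appear in [16]. The space $\mathsf A_{q,1}$ and the duality behind our converse are variants of those of Figà-Talamanca [6], and convolution factorizations describe the continuity of Gaussian Fourier series in [10].

## 2 Boundedness and Convergence of Random Signed Measures

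### 2.1 Function Spaces and Classes of Kernels

Functions and measures on $G$ are real, and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write $M(G)$ for the finite signed measures, $\mu f=\int f\,d\mu$, and $p'$ for the conjugate of $p$. Let $F\mu(k)=\int e^{-ik\cdot x}d\mu(x)$, with Haar measure on the dual group normalized so that $F$ is an isometry of $L^2$.

The norm of $W_2^s(G)$, $s\in\mathbb R$, is $\|\mu\|_{s,2}=\|\langle k\rangle^sF\mu\|_2$, where $\langle k\rangle=(1+|k|^2)^{1/2}$. For $r>d/2$, $M(G)$ is dense in $W_2^{-r}$, and convergence in $W_2^{-r}$ is uniform convergence over the unit ball of $W_2^r$ [13, Lemmas 1–3]. With $\Delta_j$, $j\ge0$, the Littlewood–Paley operators, the Besov space $B^s_{pu}$ is normed by the $\ell^u$-norm of $(2^{js}\|\Delta_jf\|_p)_j$. We fix an approximate identity $\phi_h$, $h\to0$, of smooth compactly supported probability densities.

For $2<q<\infty$ put $[f]_q=\|f\|_1^{1/q}\|f\|_\infty^{1-1/q}$. Let $\mathsf A_{q,1}(G)$ consist of the functions
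$$K=\sum_{j\ge1}f_j*g_j,\qquad f_j,g_j\in\mathsf C_c(G),\qquad \sum_j[f_j]_q\|g_j\|_{q'}<\infty,$$
and let $\|K\|_{\mathsf A}$ be the infimum of the last sum. Since $\|f\|_q\le[f]_q$, we have $\|K\|_\infty\le\|K\|_{\mathsf A}$, and $\mathsf A_{q,1}$ is a Banach space contained in $\mathsf C_0$. Translations act on it isometrically and continuously, as one sees by applying them to the $g_j$. Hence $K*\phi_h\to K$ in $\mathsf A_{q,1}$, and its smooth compactly supported elements are dense.

For $s\ge0$, $2\le p\le\infty$ and $K\in L^p$, define
$$\omega(K,T)=\sup\{\|\beta*K\|_p:\ \beta\in M(G),\ \|\beta\|_{-s,2}\le1,\ F\beta=0\text{ on }\{|k|<T\}\}.$$
We say that $K$ satisfies *condition* $\mathrm M(s,p)$ if $\omega(K,0)<\infty$ and $\omega(K,T)\to0$ as $T\to\infty$. For $K\in L^2\cap L^p$, the Hausdorff–Young and Hölder inequalities give
$$\omega(K,T)\le\big\|1_{\{|k|\ge T\}}\langle k\rangle^sFK\big\|_v,\qquad 1/v=1/2-1/p,\tag{1}$$
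with equality for $p=2$ by Plancherel's theorem. This has three consequences.

- $\mathrm M(s,2)$ says that $\langle k\rangle^sFK$ is bounded and tends to zero at infinity, up to a null set.
- For $K\in\mathsf C_0$, $\mathrm M(s,\infty)$ is equivalent to $K\in W_2^s$. One direction is (1). For the other, $|\beta*K(0)|\le C\|\beta\|_{-s,2}$ gives $K\in W_2^s$ by duality.
- Every $K\in L^1\cap L^p$ satisfies $\mathrm M(0,p)$.

### 2.2 Random Measures with Weak Moments

A random signed measure is a map $\nu$ from a probability space into $M(G)$. We call it measurable if $\nu f$ is measurable for all $f\in\mathsf C_0$. For other maps we use outer probabilities and expectations; limits are always Borel measurable. For measurable $\nu$ set
$$m_q(\nu)=\sup\{(E|\nu f|^q)^{1/q}:\ f\in\mathsf C_0(G),\ \|f\|_\infty\le1\}.$$
By Fatou's lemma the same bound holds for bounded continuous $f$. In particular, for $q\ge2$,
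$$E|F\nu(k)|^2\le2m_q(\nu)^2.\tag{2}$$

**Definition 1** Let $2\le q<\infty$ and $s\ge0$. A sequence of measurable random signed measures $\nu_n$ is *weakly $q$-bounded* if for every $\varepsilon>0$ there are events $\Omega_n$ of probability at least $1-\varepsilon$ such that
$$\sup_nE\big(1_{\Omega_n}|\nu_nf|^q\big)<\infty\qquad\text{for each }f\in\mathsf C_0(G).\tag{3}$$
A sequence $\mu_n$ is *of class $(s,q)$* if $\mu_n=\nu_n+\beta_n$, where $\nu_n$ is weakly $q$-bounded and $\|\beta_n\|_{-s,2}=O_P(1)$.

In the *maximal form* of these conditions, $\Omega_n$ does not depend on $n$, the supremum in (3) stands inside the expectation, and $\sup_n\|\beta_n\|_{-s,2}<\infty$ almost surely.

The $q$th root of the left side of (3) is a finite lower semicontinuous seminorm on $\mathsf C_0$. By Baire's theorem, (3) therefore implies $\sup_nm_q(1_{\Omega_n}\nu_n)<\infty$. The same argument applies to the maximal form. If $s>d/2$, then (2) shows that $\mu_n$ is of class $(s,q)$ exactly when $\|\mu_n\|_{-s,2}=O_P(1)$. The examples below show what is gained for $s\le d/2$.

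#### 2.2.1 Empirical Processes and Other Sums

Normalized sums of martingale differences of bounded total variation are weakly $q$-bounded for all $q$, by Azuma's inequality. We now treat strongly mixing sums.

For $\sigma$-algebras let $\alpha(\mathcal A,\mathcal B)=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. The mixing coefficients of a sequence $(Y_i)$ are
$$\alpha_j=\sup_i\alpha\big(\sigma(Y_l:l\le i),\,\sigma(Y_l:l\ge i+j)\big).$$

**Proposition 1** *Let $\xi_{n1},\dots,\xi_{nn}$ be measurable random signed measures of total variation at most one, with mixing coefficients $\alpha_{n,j}$. If $\sup_n\sum_{j\ge1}\alpha_{n,j}<\infty$, then*
$$\nu_n=n^{-1/2}\sum_{i=1}^n(\xi_{ni}-E\xi_{ni})$$
*is weakly $q$-bounded for every $2\le q<\infty$.*

The proof uses two lemmas on random vectors in $\mathbb R^N$. We write $|\cdot|_p$ for the $\ell^p$-norm, take powers coordinatewise, and put $\tau(W)=|EW^2|_{p/2}$. Constants in the lemmas depend only on $p$, and not on $N$.

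**Lemma 1** *Let $2<p<\infty$. There is $\theta=\theta(p)>0$ such that centered vectors $W_1,\dots,W_R$ with $|W_b|_p\le y$ and first mixing coefficient $\alpha_1$ satisfy*
$$E\Big|\sum_bW_b\Big|_p^p\le C\Big[\Big(\sum_b\tau(W_b)\Big)^{p/2}+\sum_bE|W_b|_p^p+(Ry)^p\alpha_1^\theta\Big].$$

*Proof* Write $\operatorname{cov}(U,V)=E\langle U,V\rangle-\langle EU,EV\rangle$ and $\alpha=\alpha(\sigma(U),\sigma(V))$. For variables in the unit ball of a real Hilbert space, Dehling and Philipp [3] proved
$$|\operatorname{cov}(U,V)|\le10\alpha.\tag{4}$$
Suppose instead that $|U|_{u'}\le1$ and $|V|_u\le1$, where $2\le u<\infty$. For $0\le\operatorname{Re}z\le1$ put
$$U_z=\operatorname{sgn}(U)|U|^{u'(1-z/2)},\qquad V_z=\operatorname{sgn}(V)|V|^{uz/2}.$$
With the bilinear pairing, $\operatorname{cov}(U_z,V_z)$ is bounded and analytic in $z$. Its modulus is at most $2$ on $\operatorname{Re}z=0$, and at most $40\alpha$ on $\operatorname{Re}z=1$ by (4). The three lines theorem at $z=2/u$ gives
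$$|\operatorname{cov}(U,V)|\le40\alpha^{2/u}.\tag{5}$$

Let $S_b=W_1+\dots+W_b$ and $M=\max_bE|S_b|_p^p$. Apply Taylor's inequality
$$|a+c|^p\le|a|^p+p|a|^{p-2}ac+C(|a|^{p-2}c^2+|c|^p)$$
to the coordinates of $S_{b-1}$ and $W_b$, and take expectations. Use (5) with the conjugate pair $p',p$ for the linear term, and with the pair $(p/2)',p/2$ for the quadratic term. We have $EW_b=0$ and, by Hölder's and Jensen's inequalities,
$$\langle E|S_{b-1}|^{p-2},EW_b^2\rangle\le M^{1-2/p}\tau(W_b).$$
Summation over $b$ therefore yields
$$M\le C\Big[M^{1-2/p}\sum_b\tau(W_b)+\sum_bE|W_b|_p^p+(Ry)^p\alpha_1^\theta\Big]$$
with $\theta=\min(2/p,\,2-4/p)$. Young's inequality completes the proof. □

**Lemma 2** *Let $2<p<\infty$ and $a\ge1$. Let $Y_1,\dots,Y_n$ be centered vectors with $|Y_i|_p\le1$ and $\alpha_j\le a/j$. Suppose that the sums $S_I=\sum_{i\in I}Y_i$ over intervals $I$ satisfy $\tau(S_I)\le a|I|$. Then*
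$$\Pr(|S_I|_p>x)\le Ca|I|/x^2\qquad\text{for all }I\text{ and }x>0.$$

*Proof* Let $\Gamma$ be the least admissible constant for the given sequence. It is finite, and we may assume it is positive. Write $u=u(I,x)=\Gamma a|I|/x^2$.

*Step 1.* We prove an inequality in the spirit of Hoffmann-Jørgensen [9]: with an absolute constant $C_1\ge64$,
$$\Pr(|S_I|_p>x)\le C_1u(\Gamma^{-1}+u).\tag{6}$$
Put $m=|I|$. We may assume $8\le x<m$, since otherwise (6) is trivial. Let $J$ be the least integer with $2^{J+2}\ge m$, and pad $(Y_i)_{i\in I}$ with zeros to length $2^{J+2}$. Choose $j_0$ with $x/8<2^{j_0}\le x/4$; then $1\le j_0\le J$.

Consider the pairs of dyadic blocks of length $2^j$ that are separated by one or two such blocks. Let $D_j$ be the maximum, over these pairs, of the smaller of the norms of the two block sums. At most $2m2^{-j}$ pairs contribute, so
$$\Pr(D_j>y)\le2m2^{-j}\big(a2^{-j}+(\Gamma a2^j/y^2)^2\big).\tag{7}$$

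Given four consecutive blocks of length $2^j$, remove the end block whose sum has the smaller norm. Then do the same with the remaining three. Both removed sums have norm at most $D_j$, and what is left consists of four consecutive blocks of length $2^{j-1}$. Doing this for $j=J,\dots,j_0$ leaves $2^{j_0+1}\le x/2$ indices. Hence
$$|S_I|_p\le x/2+2\sum_{j=j_0}^JD_j.$$
The numbers $x_j=2^{-(J-j)/8}x/52$ have sum at most $x/4$. Applying (7) with $y=x_j$ gives
$$\Pr(|S_I|_p>x)\le\frac{Cam}{x^2}+\frac{Cm(\Gamma a)^2}{x^4}\sum_{j\le J}2^{j+(J-j)/2}.$$
The last sum is at most $Cm$, which proves (6).

*Step 2.* Suppose $\Gamma\ge4C_1$. By minimality there are $I$ and $x$ with $\Pr(|S_I|_p>x)>u/2$. Then $u<2$, and (6) gives $u>1/(4C_1)$. Thus
$$E|S_I|_p/x>1/(8C_1).\tag{8}$$
Moreover $m^2>x^2>\Gamma am/2$, so $m>\Gamma a/2$.

Fix $\varepsilon\in(0,1)$ and an integer $R\ge1$, and suppose also that $\Gamma\ge4R$. Split $I$ into $2R$ consecutive intervals with lengths between $m/(4R)$ and $m/R$, and call their sums $Z_b$. By the definition of $\Gamma$ and by (6), for $z>0$,
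$$\Pr(|Z_b|_p>zx)\le\min\Big\{\frac2{Rz^2},\ \frac C{\Gamma Rz^2}+\frac C{R^2z^4}\Big\}.$$
Put $V_b=Z_b1_{\{|Z_b|_p>\varepsilon x\}}$ and $W_b=Z_b-V_b+EV_b$. Integrating the second and the first bound, respectively, we obtain
$$\sum_bE|V_b|_p\le Cx\Big(\frac1{\Gamma\varepsilon}+\frac1{R\varepsilon^3}\Big),\qquad \sum_bE|W_b|_p^p\le Cx^p\varepsilon^{p-2}.$$
The $W_b$ are centered, $|W_b|_p\le2x$, and
$$\sum_b\tau(W_b)\le\sum_b\tau(Z_b)\le am\le2x^2/\Gamma.$$
The $W_b$ with $b$ of a fixed parity have first mixing coefficient at most $4aR/m\le8R/\Gamma$. Lemma 1, applied to each parity, gives
$$\frac{E|S_I|_p}x\le C\Big[\varepsilon^{1-2/p}+\frac1{R\varepsilon^3}+\frac1{\Gamma\varepsilon}+\Gamma^{-1/2}+R(R/\Gamma)^{\theta/p}\Big].$$
Choose first $\varepsilon$ small and then $R$ large, depending only on $p$. The bound then contradicts (8) as soon as $\Gamma$ exceeds a constant depending only on $p$. □

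*Proof of Proposition 1* Fix $p>q$ and put $a=1+20\sup_n\sum_j\alpha_{n,j}$. By monotonicity, $\alpha_{n,j}\le a/j$. Let $f_1,\dots,f_N\in\mathsf C_0$ satisfy $\sum_l\|f_l\|_\infty^p\le1$, and set
$$Y_i=\tfrac12\big((\xi_{ni}-E\xi_{ni})f_l\big)_{l\le N}.$$
By (4), the $l$th coordinate of $S_I$ has variance at most $a|I|\|f_l\|_\infty^2$. So Lemma 2 applies, and
$$\Pr\big(\sup_l|\nu_nf_l|>x\big)\le Ca/x^2.\tag{9}$$
This extends to countable families. Given $\varepsilon>0$, choose $x$ with $Ca/x^2=\varepsilon$.

We now use Nikishin's argument, for fixed $n$. Call an event $B$ of positive probability *bad* if some $f\in\mathsf C_0$ with $\|f\|_\infty^p\le\Pr(B)$ satisfies $|\nu_nf|>x$ on $B$. Take a maximal family of disjoint bad events. It is countable, and by (9) its union has probability at most $\varepsilon$. Let $\Omega_n$ be the complement of this union.

Let $\|f\|_\infty\le1$ and $z>0$. The event $\Omega_n\cap\{|\nu_nf|>xz\}$ has probability less than $z^{-p}$, since otherwise $f/z$ would show it to be bad, contrary to maximality. As $p>q$, integration in $z$ gives (3). □

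Now let $(X_i)$ be strictly stationary in $G$, with law $\mathbb P$ and $\sum_j\alpha_j<\infty$, and let $\mathbb P_n$ be the empirical measure. Proposition 1 applies to $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$. Bounded stationary sequences in a separable Hilbert space satisfy the central limit theorem when $\sum_j\alpha_j<\infty$ [12]. Hence $\mathbb G_n$ also converges in law in $W_2^{-r}$ for every $r>d/2$, to a centered Gaussian limit.

#### 2.2.2 Linear and Nonlinear Density Estimators

**Proposition 2** *Let $G=\mathbb R^d$, let $(X_i)$ be as above, and let $\mathbb P$ have a density $\rho\in W_2^t$, $t>0$. Let $2\le q<\infty$.*

1. *Let $s\ge0$, let $L\in L^1$ satisfy $1-FL(k)=o(|k|^{t+s})$ as $k\to0$, and put $L_h=h^{-d}L(\cdot/h)$. If $\sqrt n\,h_n^{t+s}=O(1)$, then $\sqrt n(\mathbb P_n*L_{h_n}-\mathbb P)$ is of class $(s,q)$. It converges in law in $W_2^{-r}$ for $r>\max(s,d/2)$.*
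2. *Let $h_n=n^{-1/(2t+d)}$. Let $\tilde{\mathbb P}_n$ be any estimator with a density $\tilde\rho_n$ such that, for some $r>d/2$,*
$$\|\tilde\rho_n-\rho\|_2=O_P(h_n^t),\qquad\|\tilde{\mathbb P}_n-\mathbb P_n\|_{-r,2}=O_P(h_n^{t+r}).$$
*Then $\sqrt n(\tilde{\mathbb P}_n-\mathbb P)$ is of class $(d/2,q)$ and converges in law in $W_2^{-r}$.*

*In both cases the limit is that of $\mathbb G_n$.*

*Proof* Write $h=h_n$. In both parts take $\nu_n=\mathbb G_n*L_h$, which is weakly $q$-bounded because $m_q(\nu*L_h)\le\|L\|_1m_q(\nu)$.

In Part 1 the function $e(k)=|1-FL(k)|/|k|^{t+s}$ is bounded and tends to zero at the origin. By dominated convergence,
$$\|\beta_n\|_{-s,2}\le\sqrt n\,h^{t+s}\|e(hk)\langle k\rangle^tF\rho\|_2\to0.$$
By (4), $E|F\mathbb G_n(k)|^2\le C$. Hence $E\|\nu_n-\mathbb G_n\|_{-r,2}^2\to0$, again by dominated convergence.

In Part 2 choose $FL$ smooth and even, with values in $[0,1]$, equal to one on $|k|\le1$ and to zero on $|k|\ge2$. Then
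$$n^{-1/2}\beta_n=(\tilde{\mathbb P}_n-\mathbb P_n)*L_h+(\tilde{\mathbb P}_n-\mathbb P)*(\delta_0-L_h).$$
The two terms have $W_2^{-d/2}$-norms $O_P(h^{d/2-r}h^{t+r})$ and $O_P(h^{d/2}h^t)$, and both are $O_P(n^{-1/2})$. Finally, $\sqrt n\|\tilde{\mathbb P}_n-\mathbb P_n\|_{-r,2}\to0$ in probability. □

## 3 Convergence of the Convolution Products

**Theorem 1** *Let $G$ be $\mathbb R^d$ or $\mathbb T^d$, and let $s\ge0$, $2<q<\infty$ and $r>\max(s,d/2)$. Let $\mu_n$ be of class $(s,q)$ and converge in $W_2^{-r}(G)$ in law, in probability, or almost surely. In the last case assume the maximal form of Definition 1.*

1. *If $K\in\mathsf A_{q,1}(G)\cap W_2^s(G)$, then $\mu_n*K$ converges in $\mathsf C_0(G)$ in the same sense.*
2. *Let $2\le p<q$. If $K\in L^p(G)$ satisfies $\mathrm M(s,p)$, then $\mu_n*K$ converges in $L^p(G)$ in the same sense.*
3. *These conditions are necessary. Let $B$ be $\mathsf C_0(G)$ or $L^p(G)$, $2\le p<q$, and let $K\in B$. Suppose that $\mu_n*K$ converges in law in $B$ for every sequence of class $(s,q)$ that tends to zero in probability in $W_2^{-r}(G)$. Then $K$ satisfies the condition of Part 1 or Part 2, respectively.*

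*If $\beta_n=0$, the requirements $K\in W_2^s$ and $\mathrm M(s,p)$ can be omitted from Parts 1 and 2.*

The assumption $K\in B$ in Part 3 is no restriction, since the constant sequence $\delta_0$ is of class $(s,q)$. The proof rests on two lemmas. Together they identify $\|K\|_{\mathsf A}$, up to constants, as the supremum of $E\|\nu*K\|_\infty$ over all $\nu$ with $m_q(\nu)\le1$.

**Lemma 3** *Let $2\le p<q<\infty$ and $m_q(\nu)\le1$. Then, with constants depending only on $p$ and $q$,*
$$E\|\nu*K\|_\infty\le C\|K\|_{\mathsf A}\quad(K\in\mathsf A_{q,1}),\qquad E\|\nu*K\|_p^p\le C\|K\|_p^p\quad(K\in L^p).$$

*Proof* We use the following theorem of Pisier [15]; see also [4, Chap. 10]. Let $S$ be a compact Hausdorff space. Let $U$ be an operator from $\mathsf C(S)$ into a Banach space such that $\sum_i\|Uf_i\|^q\le1$ for every finite family with $\sum_i|f_i|\le1$. Then there is a probability measure $Q$ on $S$ with
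$$\|Uf\|^q\le C_q\|f\|_\infty^{q-1}\int|f|\,dQ\qquad(f\in\mathsf C(S)).$$

Take for $S$ the torus or the one-point compactification of $\mathbb R^d$, and let $Uf=\nu f\in L^q(\Pr)$. The hypothesis holds because, with independent random signs $\varepsilon_i$,
$$\sum_iE|\nu f_i|^q\le E\Big(\sum_i|\nu f_i|^2\Big)^{q/2}\le E_\varepsilon E\Big|\nu\Big(\sum_i\varepsilon_if_i\Big)\Big|^q\le1.$$
Apply the conclusion to $f(x-\cdot)$, where $f\in\mathsf C_c$, and integrate in $x$. By Fubini's theorem the measure $Q$ disappears:
$$E\|\nu*f\|_q^q\le C[f]_q^q.\tag{10}$$
Since $\|\nu*f*g\|_\infty\le\|\nu*f\|_q\|g\|_{q'}$, the first inequality follows.

By (2) and Plancherel's theorem, $E\|\nu*f\|_2^2\le2\|f\|_2^2$. Approximation and Fatou's lemma extend (10) to indicators of sets of finite measure. Thus $f\mapsto\nu*f$, viewed as a map into functions on the product of the probability space and $G$, is of type $(2,2)$ and of restricted type $(q,q)$. By the Marcinkiewicz theorem in its restricted form [22, Chap. V], it is of type $(p,p)$ on simple functions for $2<p<q$. Fatou's lemma extends the bound to all of $L^p$. □

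**Lemma 4** *Let $2<q<\infty$. For every $H\in\mathsf A_{q,1}$ there is a measurable random signed measure $\nu$ with*
$$m_q(\nu)\le2,\qquad\Pr\big(\|\nu*H\|_\infty\ge\tfrac12\|H\|_{\mathsf A}\big)\ge\tfrac12.$$

*Proof* Assume $\|H\|_{\mathsf A}=1$, and let $\Lambda$ be a linear functional of norm one with $\Lambda H=1$. Given $\delta>0$, choose a compactly supported $H_0$ with $\|H-H_0\|_{\mathsf A}\le\delta$. Then choose $\phi=\phi_h*\phi_h\in\mathsf A_{q,1}$ with $\|H_0*\phi-H_0\|_{\mathsf A}\le\delta$.

The function $\psi(y)=\Lambda(\phi(\cdot+y))$ is bounded and continuous, and $\psi*f(0)=\Lambda(f*\phi)$ for $f\in\mathsf C_c$. Hence $\psi*H_0(0)\ge1-2\delta$. Also $|\psi*f*g(0)|\le[f]_q\|g\|_{q'}$ for $f,g\in\mathsf C_c$, so that
$$\|\psi*f\|_q\le[f]_q.\tag{11}$$

On $\mathbb R^d$, take a large cube $D$ and a function $\zeta\in\mathsf C_c$ with $0\le\zeta\le1$, $\zeta=1$ on $D-\operatorname{supp}H_0$, and $\|\zeta\|_1\le2|D|$. On the torus take $D=G$ and $\zeta=1$. Let $X$ be uniform on $D$, and define
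$$\nu(dy)=\zeta(y)\psi(y-X)\,dy.$$
Applying (11) to the reflection of $\zeta f$ gives
$$E|\nu f|^q\le|D|^{-1}[\zeta f]_q^q\le2\|f\|_\infty^q.$$
Moreover $\nu*H_0(X)=\psi*H_0(0)\ge1-2\delta$, while $E\|\nu*(H-H_0)\|_\infty\le C\delta$ by Lemma 3. For small $\delta$, Markov's inequality gives the claim. □

The two lemmas and Hölder's inequality imply, first for $f,g\in\mathsf C_c$ and then by density,
$$\|f*g\|_{\mathsf A}\le C\|f\|_p\|g\|_{p'}\qquad(2\le p<q).\tag{12}$$
We can write $\Delta_jK=\Delta_jK*g_j$ with $\|g_j\|_{p'}\le C2^{jd/p}$. Summation over $j$ yields
$$B^{d/p}_{p1}(G)\subset\mathsf A_{q,1}(G)\qquad(2\le p<q).\tag{13}$$

*Proof of Theorem 1* We prove Parts 1 and 2 together. In Part 1 put $p=\infty$, $B=\mathsf C_0$ and $\mathcal K=\mathsf A_{q,1}$. In Part 2 put $B=\mathcal K=L^p$. In both cases $K$ satisfies $\mathrm M(s,p)$, and $K_h=K*\phi_h$ tends to $K$ in $\mathcal K$. We need three estimates.

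(a) For $\mu\in M(G)$,
$$\|\mu*K_h\|_p\le\omega(K,0)\|\mu*\phi_h\|_{-s,2}\le C_h\|\mu\|_{-r,2}.$$
So convolution with $K_h$ extends to a bounded operator $\kappa_h:W_2^{-r}\to B$.

(b) There are numbers $\eta_h\to0$ such that $\|\beta*(K-K_h)\|_p\le\eta_h\|\beta\|_{-s,2}$ for $\beta\in M(G)$. To see this, split $\beta-\beta*\phi_h$ by a smooth even Fourier cutoff with values in $[0,1]$, equal to one on $|k|\le T$ and to zero on $|k|\ge2T$. Both pieces are finite measures, and we obtain
$$\eta_h\le\omega(K,0)\sup_{|k|\le2T}|1-F\phi_h(k)|+2\omega(K,T).$$
Let $h\to0$ and then $T\to\infty$.

(c) With the events of Definition 1, Lemma 3 gives
$$\sup_nE\big(1_{\Omega_n}\|\nu_n*(K-K_h)\|_p\big)\le C_\varepsilon\|K-K_h\|_{\mathcal K}.$$

From (b) and (c) we conclude that, for every $\delta>0$,
$$\lim_{h\to0}\limsup_n\Pr\nolimits^*\big(\|\mu_n*K-\kappa_h\mu_n\|_p>\delta\big)=0.\tag{14}$$
Let $\mu$ be the limit of $\mu_n$, in law or in probability. By (a), (14) and the portmanteau theorem, $\kappa_h\mu$ is Cauchy in probability as $h\to0$. Call its limit $\Xi$. For fixed $h$, $\kappa_h\mu_n\to\kappa_h\mu$ in the given sense. Now let $n\to\infty$ and then $h\to0$, using (14), and testing against bounded Lipschitz functions in the case of convergence in law. This gives $\mu_n*K\to\Xi$.

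For almost sure convergence, let $\Omega'$ be the event in the maximal form of Definition 1. Fix $H\in\mathcal K$ and $m$, and let $N\le m$ be the first index that maximizes $\|\nu_n*H\|_p$. Since $|\nu_Nf|\le\sup_n|\nu_nf|$, the number $m_q(1_{\Omega'}\nu_N)$ is bounded independently of $m$ and $H$. By Lemma 3 and monotone convergence, (c) holds with the supremum inside the expectation. Together with (b), this shows that $\sup_n\|\mu_n*K-\kappa_h\mu_n\|_p\to0$ almost surely along some sequence $h\to0$. By (a), $\mu_n*K$ is then almost surely Cauchy.

If $\beta_n=0$, take instead smooth compactly supported $K_h$ that tend to $K$ in $\mathcal K$. Then (a) follows from (1) with $r$ in place of $s$, and (b) is not needed.

We turn to Part 3. Interlacing a sequence with zeros shows that $\mu_n*K$ must tend to zero in probability for every sequence in question. If $\omega(K,0)=\infty$, there are nonrandom $\beta_n$ with $\|\beta_n\|_{-s,2}\to0$ and $\|\beta_n*K\|_p\ge1$, a contradiction. If $\omega(K,T)$ does not tend to zero, there are $\beta_n$ with
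$$\|\beta_n\|_{-s,2}\le1,\qquad F\beta_n=0\text{ on }\{|k|<n\},\qquad\inf_n\|\beta_n*K\|_p>0.$$
Since $\|\beta_n\|_{-r,2}\le n^{s-r}\to0$, this is again a contradiction. So $K$ satisfies $\mathrm M(s,p)$.

It remains to show that $K\in\mathsf A_{q,1}$ when $B=\mathsf C_0$. We already know that $K\in W_2^s\subset L^2$, so $K*\phi_h\in\mathsf A_{q,1}$ by (12). Suppose this family is not Cauchy. Then there are $h_n,h_n'\to0$ such that $H_n=K*(\phi_{h_n}-\phi_{h_n'})$ satisfies $\inf_n\|H_n\|_{\mathsf A}>0$. Choose $\nu_n$ for $H_n$ by Lemma 4, and put
$$\mu_n=\nu_n*(\phi_{h_n}-\phi_{h_n'}).$$
Then $m_q(\mu_n)\le4$. By (2) and dominated convergence,
$$E\|\mu_n\|_{-r,2}^2\le8\int|F\phi_{h_n}-F\phi_{h_n'}|^2\langle k\rangle^{-2r}dk\to0.$$
But $\mu_n*K=\nu_n*H_n$ does not tend to zero in probability, a contradiction. Hence $K*\phi_h$ converges in $\mathsf A_{q,1}$. Its uniform limit is $K$, so $K\in\mathsf A_{q,1}$. □

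In $L^1(\mathbb R^d)$ decay at infinity is also needed. Put
$$\|K\|_*=\sum_{m\in\mathbb Z^d}\|K1_{m+[0,1)^d}\|_2.$$

**Theorem 2** *Let $G=\mathbb R^d$, $s>0$, $r>\max(s,d/2)$ and $\gamma>d$. Let $\mu_n=\nu_n+\beta_n$, where $\langle x\rangle^{\gamma/2}\nu_n$ is weakly $2$-bounded and $\beta_n$ is bounded in probability in $B_{11}^{-s}$. Suppose that $\mu_n$ converges in $B_{11}^{-r}$ in law, in probability, or almost surely. In the last case assume the maximal form of both bounds. If $K\in L^1$ satisfies*
$$2^{js}\|\Delta_jK\|_1\to0\qquad\text{and}\qquad\|K\|_*<\infty,$$
*then $\mu_n*K$ converges in $L^1$ in the same sense. The second condition can be omitted if $\nu_n=0$. Both conditions are necessary for the conclusion to hold for all such sequences that converge in law.*

*Proof* We verify (a), (b) and (c) with $p=1$ and the present norms. Young's inequality and the identity $\beta*H=\sum_{|i-j|\le1}\Delta_i\beta*\Delta_jH$ give
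$$\|\beta*H\|_1\le C\|\beta\|_{B_{11}^{-s}}\|H\|_{B^s_{1\infty}},$$
and likewise with $r$ in place of $s$. We have $K_h\in B^r_{1\infty}$, and the first condition implies $K_h\to K$ in $B^s_{1\infty}$. This proves (a) and (b).

For (c), let $m_2(\langle x\rangle^{\gamma/2}\nu)\le1$. Let $\chi_m=\chi(\cdot-m)$, $m\in\mathbb Z^d$, be a partition of unity with $0\le\chi\in\mathsf C_c$. Test $\nu$ against finite sums $\sum_m\pm\langle m\rangle^{\gamma/2}\chi_m(x)e^{-ik\cdot x}$ and average over the signs. This gives $\sum_m\langle m\rangle^\gamma E|F(\chi_m\nu)(k)|^2\le C$. Hence, for $H\in L^2$,
$$\sum_m\langle m\rangle^\gamma E\|(\chi_m\nu)*H\|_2^2\le C\|H\|_2^2.$$
If $H$ is supported in a unit cube, the supports of the functions $(\chi_m\nu)*H$ have uniformly bounded measure. The Cauchy–Schwarz inequality and $\gamma>d$ then yield $E\|\nu*H\|_1\le C\|H\|_2$. Summing over cubes, $E\|\nu*H\|_1\le C\|H\|_*$ in general. Since $\|K-K_h\|_*\to0$, (c) follows, and the argument of Theorem 1 applies.

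For necessity, the measures $\beta_j=2^{js}\Delta_j\delta_0$ are bounded in $B_{11}^{-s}$ and tend to zero in $B_{11}^{-r}$. As $\beta_j*K=2^{js}\Delta_jK$, interlacing with zeros gives the first condition.

Next let $\nu_n$ be the empirical process of an i.i.d. sample from the uniform law $\mathbb P$ on $[0,2]^d$. It satisfies the moment hypothesis and converges in law in $B_{11}^{-r}$ [13, Proposition 1]. The central limit theorem for $\nu_n*K$ in $L^1$ requires $\int(K^2*\mathbb P)^{1/2}<\infty$; see [2] and [13, Sect. 4.2]. This integral is at least $2^{-d/2}\|K\|_*$. □

*Remark 1* (The theorems of [13]) Suppose that $\mu_n$ converges in $W_2^{-s}$ with $s>d/2$. Then Theorem 1 applies with $\nu_n=0$, any $q$ and any $r>s$. By (13), $W_2^s\subset B^{d/2}_{21}\subset\mathsf A_{q,1}$.

If $K\in W_1^s$, then $\langle k\rangle^sFK\to0$. For integer $s$ this is the Riemann–Lebesgue lemma, and otherwise it follows from $W_1^s=B^s_{11}$. Thus $K\in L^2$ and $\mathrm M(s,2)$ holds. Both parts of Nickl's Theorem 1 follow. His Theorem 2, in which $K\in B^s_{11}$, is contained in the case $\nu_n=0$ of ours.

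*Remark 2* (The role of $q$) By (13), $\mathsf A_{q,1}$ contains every compactly supported Hölder function of order $t>d/q$. This fails for $t<d/q$. For $N$ a power of two, products of Rudin–Shapiro signs $\varepsilon_m$ give measures
$$\psi_N=(2N)^{-d/2}\sum_{m\in\{0,\dots,N-1\}^d}\varepsilon_m\delta_{m/N}$$
with $|F\psi_N|\le1$. By the Riesz–Thorin theorem, convolution with $\psi_N$ has norm at most $N^{d/2-d/q}$ on $L^q$. Hence $|\psi_N*K(0)|\le N^{d/2-d/q}\|K\|_{\mathsf A}$.

Let $\chi$ be smooth, supported in $|x|<1/2$, with $\chi(0)=1$. The functions $K_N(x)=N^{-t}\sum_m\varepsilon_m\chi(Nx+m)$ have a common compact support and bounded Hölder norms of order $t$. The last inequality gives $\|K_N\|_{\mathsf A}\ge cN^{d/q-t}$, and the closed graph theorem proves the claim.

The same measures show that Part 2 is false on the torus for $p>q$. With $X$ uniform, $\nu_N=N^{d/q-d/2}\psi_N*\delta_X$ satisfies $m_q(\nu_N)\le1$ and tends to zero in $W_2^{-r}$. Testing on $\chi(N\cdot)$ in $L^{p'}$ and using duality, its convolution norm on $L^p$ is at least $cN^{d/q-d/p}$. By the Banach–Steinhaus theorem, the nonrandom sequence $\|\nu_N*K\|_p$ is unbounded for some $K\in L^p$, although $\mathrm M(0,p)$ holds.

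*Remark 3* (The limit) The limit of $\mu_n*K$ is the limit in probability of the linear images $\kappa_h\mu$. It is therefore centered Gaussian whenever $\mu$ is.

## 4 Applications

### 4.1 Estimating the Density of a Sum from Dependent Data

Let $Y$ and $Z$ be independent with values in $G$. Suppose that $Z$ has a known density $\rho^Z$ and that the law $\mathbb P$ of $Y$ is unknown. The density of $Y+Z$ is $\mathbb P*\rho^Z$.

**Proposition 3** *Let $\mathbb P_n$ be the empirical measure of a strictly stationary sequence with law $\mathbb P$ and $\sum_j\alpha_j<\infty$. Let $2\le p<\infty$. Then $\sqrt n(\mathbb P_n*\rho^Z-\mathbb P*\rho^Z)$ converges in law to a centered Gaussian limit*

1. *in $L^p(G)$, if $\rho^Z\in L^p(G)$;*
2. *in $\mathsf C_0(G)$, if $\rho^Z\in\mathsf A_{q,1}(G)$ for some $2<q<\infty$, in particular if $\rho^Z$ is continuous and belongs to $B^{d/p}_{p1}(G)$.*

*Proof* Apply Proposition 1 and Theorem 1 with $\beta_n=0$, taking $q>p$ in Part 1. Then use (13) and Remark 3. □

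The estimators of Proposition 2 may replace $\mathbb P_n$. One then needs in addition $\mathrm M(s,p)$ in Part 1 and $\rho^Z\in W_2^s$ in Part 2, with the value of $s$ given there. For kernel estimators with $s=0$, both additions hold automatically.

For example, let $Z$ be uniform on a cube in $\mathbb R^d$, $d\ge2$. Then $F\rho^Z(k)=O(|k|^{-1})$, and this order is attained along the axes. So $\mathrm M(s,2)$ holds for $s<1$, and our results apply. For $s>d/2$, however, $\omega(\rho^Z,0)=\infty$. No theorem that assumes only convergence in such a space $W_2^{-s}$ can give convergence in $L^2$ for this kernel.

### 4.2 Comparison with Limit Theorems for Sums

For independent observations, Part 1 of Proposition 3 is the classical central limit theorem in spaces of type 2 [2]. Theorem 1 obtains the same condition $K\in L^p$ for every weakly $q$-bounded sequence, $q>p$, that converges in some $W_2^{-r}$. The loss in $L^2$ observed in [13] is thus removed without assuming that $\mu_n$ is a sum.

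Under strong mixing, the case $p=2$ of Part 1 follows from [12], and central limit theorems in $L^p$ are studied in [7]. Arguments based on ordinary $q$th moments require a mixing rate that becomes more restrictive as $q$ grows. In the same way, the polynomial mixing rates in the uniform central limit theorems of [1, 19] depend on the size of the function class. The results of [5], which are used in [13], assume the stronger property of absolute regularity. Proposition 3 needs only $\sum_j\alpha_j<\infty$, for every $d$ and every $2\le p<\infty$, and places no condition on $\mathbb P$.
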